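# PARAMETRIC SENSITIVITY IN OPTIMAL CONTROL OF A REACTION-DIFFUSION SYSTEM: A SHORT PROOF OF DIRECTIONAL DIFFERENTIABILITY UNDER COERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Griesse's sensitivity theorem for the box-constrained control of a two-species reaction-diffusion system on a smooth bounded planar domain. Near a critical point satisfying his coercivity condition, local optimal solutions depend Lipschitz-continuously on the data. They are directionally differentiable at the nominal data, and the derivative solves a linear-quadratic problem. To prove this, we switch off the predicted changes of control and multiplier wherever they violate complementarity. The result is an exact solution of the linearized optimality system for almost the same data. The argument uses no compactness, no weak limits and no derivative of a projection.

**Key words.** optimal control, reaction-diffusion equations, control constraints, parametric sensitivity, complementarity

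**AMS subject classifications.** 35K57, 49J20, 49K40, 90C31

## 1. Introduction

When the data of a control-constrained problem change, the set on which the bounds are active can move. In general, the solution therefore has only one-sided derivatives.

Griesse [7] established these derivatives for the following model. Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Write $D=\operatorname{diag}(D_1,D_2)$ with $D_i>0$, $\alpha=\operatorname{diag}(\alpha_1,\alpha_2)$ and $k=(k_1,k_2)$. The concentrations $y=(y_1,y_2)$ and the control $u$ are linked by

$$
y_t-D\Delta y+k\,y_1y_2=(0,u)\ \text{ in }Q,\qquad D\partial_ny=0\ \text{ on }\Sigma,\qquad y(0)=y_I. \tag{1.1}
$$

With the objective

$$
f(y,u;p)=\frac12\int_\Omega\alpha\,(y(T)-y_T)\cdot(y(T)-y_T)+\frac\gamma2\int_Qu^2,
$$

the problem is

$$
\text{Minimize } f(y,u;p)\ \text{ subject to (1.1) and }\ u_a\le u\le u_b. \tag{RD($p$)}
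$$

Its parameter is $p=(D_1,D_2,k_1,k_2,\alpha_1,\alpha_2,\gamma,y_I,y_T)\in P=\mathbb R^7\times H^1(\Omega)^4$. Given a critical point for a nominal value $p^0$, three questions arise.

(Q1) Does it continue to a Lipschitz family of critical points for $p$ near $p^0$?

(Q2) Are these points local minimizers?

(Q3) Does the family have directional derivatives at $p^0$, and which problem do they solve?

All three are settled in [7] under the coercivity condition (AC), recalled in Section 3. The main theorem there, Theorem 4.1, answers (Q3) for the linearized problem under arbitrary perturbations of its optimality system. We reprove that theorem and the answers to (Q1)–(Q3), with the same norms and no additional hypothesis.

Section 2 sets up the optimality system. In Section 3 the linearized problem is solved by the projection theorem, and (Q1) and (Q2) follow. Section 4 contains the cut-off argument and answers (Q3). The main Theorem 4.1 needs only Section 2, Lemma 3.1 and Theorem 3.2. Beyond textbook analysis, we import just two facts: an embedding and the solvability of the scalar heat equation.

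The proof in [7] extracts weakly convergent subsequences of difference quotients. It improves their convergence by a compact embedding, differentiates a projection formula and identifies the limit. The general theories of Mignot [14], Haraux [9], and Christof and Wachsmuth [3] also work with weak limits of difference quotients. For the stronger property of Bouligand differentiability in related control problems, see Malanowski [13] and Griesse, Grund and Wachsmuth [8].

The closest earlier argument, and the simplest we know, is that of G. Wachsmuth [16, Theorem 12]; see also Levy [10]. We share its plan: solve the derivative problem first, construct an approximate solution from it, and apply a stability estimate. For our constraints, the construction in [16] has three stages. One differentiates the projection onto the admissible set, identifies the derivative with the resolvent of the normal cone map of the critical cone, and uses the projection to produce approximate solutions. Our simplification replaces these stages by one multiplication with an indicator function, justified by a sign check with two cases.

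The remaining ideas are classical, and we prove what we use of them. The sign check is a one-dimensional instance of the reduction lemma [6, Lemma 2E.4]. Cutting off a direction, without its multiplier, is the usual way to show that a box is polyhedric [2]. The energy inner product in Lemma 3.1 is a standard device for symmetric variational inequalities, and the weighted norm in Lemma 2.2 goes back to Bielecki [1]. The passage to the nonlinear problem follows Robinson [15] in Theorem 3.3 and Dontchev [5] in Theorem 4.2.

Below, $(\cdot,\cdot)_U$ is the inner product of $L^2(Q)$, and $c$ is a generic constant. An unlabeled norm is that of the space in which the element was introduced.

## 2. The Control Problem and Its Optimality System

Let $H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$. We use the Hilbert spaces

$$
U=L^2(Q),\qquad Y=H^{2,1}(Q)^2,\qquad R=L^2(Q)^2\times H^{\frac12,\frac14}(\Sigma)^2\times H^1(\Omega)^2,
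$$

together with $W=Y\times U\times Y$ and $Z=R\times U\times R$. The admissible set is $U_{\rm ad}=\{u\in U:u_a\le u\le u_b\text{ a.e.}\}$. The following is assumed throughout.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^2$ is bounded and sufficiently smooth. The bounds $u_a\le u_b$ belong to $L^\infty(Q)$. The nominal parameter $p^0\in P$ has $D_1,D_2,\gamma>0$.*

The two imported facts, both also used in [7], are these.

**(H1)** The embeddings $H^{2,1}(Q)\hookrightarrow C([0,T];H^1(\Omega))\hookrightarrow C([0,T];L^4(\Omega))$ are continuous. This is [11, Chapter 1, Theorem 3.1] combined with Sobolev's inequality.

**(H2)** For all constants $\kappa,T>0$, the map $z\mapsto(z_t-\kappa\Delta z,\ \kappa\partial_nz,\ z(0))$ is an isomorphism from $H^{2,1}(Q)$ onto $L^2(Q)\times H^{\frac12,\frac14}(\Sigma)\times H^1(\Omega)$. See [12, Chapter 4] or [4].

Put $Jy=(y_2,y_1)$ and define the $R$-valued maps

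$$
\begin{aligned}
Bu&=\big((0,u),\ 0,\ 0\big),\\
e(y;p)&=\big(y_t-D\Delta y+k\,y_1y_2,\ \ D\partial_ny,\ \ y(0)-y_I\big),\\
E_{y,p}\,z&=\big(z_t-D\Delta z+k\,(Jy\cdot z),\ \ D\partial_nz,\ \ z(0)\big),\\
E^*_{y,p}\,\eta&=\big(-\eta_t-D\Delta\eta+(k\cdot\eta)\,Jy,\ \ D\partial_n\eta,\ \ \eta(T)\big).
\end{aligned}
$$

Thus (1.1) reads $e(y;p)=Bu$, and $E_{y,p}=e_y(y;p)$. For $r=(r_Q,r_\Sigma,r_\Omega)\in R$, $\eta\in Y$ and $s\in\{0,T\}$, set

$$
\langle r,\eta\rangle_s=\int_Qr_Q\cdot\eta+\int_\Sigma r_\Sigma\cdot\eta+\int_\Omega r_\Omega\cdot\eta(s).
$$

Then $\langle Bv,\eta\rangle_0=(v,\eta_2)_U$. Integration by parts in space and time gives

$$
\langle E_{y,p}\,z,\eta\rangle_0=\langle E^*_{y,p}\,\eta,z\rangle_T\qquad\text{for all }z,\eta\in Y. \tag{2.1}
$$

**Lemma 2.2 (The linearized equations).** *If $y\in Y$ and $D_1,D_2>0$, then $E_{y,p}$ and $E^*_{y,p}$ are isomorphisms from $Y$ onto $R$.*

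*Proof.* After reversing time in the second operator, both have the form

$$
z\mapsto(z_t-D\Delta z+Cz,\ D\partial_nz,\ z(0)),
$$

where the matrix $C$ has entries in $L^\infty(0,T;L^4(\Omega))$ by (H1). Use (H2) to let $z_r$ and $\Theta\varphi$ solve the system with $C=0$ and data $r$ and $(\varphi,0,0)$, respectively. The solutions of the full system with data $r$ are exactly the functions $z=z_r+\Theta\varphi$ with

$$
\varphi+C\Theta\varphi=-Cz_r\quad\text{in }L^2(Q)^2. \tag{2.2}
$$

By uniqueness in (H2) on $(0,t)$, the value $(\Theta\varphi)(t)$ is unchanged if $\varphi$ is replaced by zero after time $t$. Hölder's inequality, (H1) and (H2) therefore give

$$
\|(C\Theta\varphi)(t)\|_{L^2}^2\le c\,\|(\Theta\varphi)(t)\|_{L^4}^2\le c\int_0^t\|\varphi(s)\|_{L^2}^2\,ds .
$$

Multiply by $e^{-\beta t}$ and integrate. In the equivalent norm $(\int_0^Te^{-\beta t}\|\varphi(t)\|_{L^2}^2dt)^{1/2}$, the operator $C\Theta$ has norm at most $(c/\beta)^{1/2}$. For large $\beta$, the Neumann series solves (2.2) uniquely, with $\|\varphi\|\le c\|r\|$. ∎

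For a convex set $K\subset U$ and $u\in K$, the normal cone is

$$
N_K(u)=\{\mu\in U:(\mu,u'-u)_U\le0\text{ for all }u'\in K\}.
$$

It is empty for $u\notin K$. We abbreviate $N=N_{U_{\rm ad}}$.

**Lemma 2.3 (Normals to a box).** *Let $K=\{u\in U:b_-\le u\le b_+\}$ with measurable, possibly infinite bounds. For $u,\mu\in U$, we have $\mu\in N_K(u)$ if and only if, almost everywhere,*

$$
b_-\le u\le b_+,\qquad \mu>0\Rightarrow u=b_+,\qquad \mu<0\Rightarrow u=b_-. \tag{2.3}
$$

*Proof.* Condition (2.3) gives $\mu(u'-u)\le0$ pointwise for every $u'\in K$. Conversely, let $\mu\in N_K(u)$ and test with $u'=\min\{\max\{u+\mu,b_-\},b_+\}$, which lies in $K$ since $|u'-u|\le|\mu|$. The function $\mu(u'-u)$ is nonnegative and has nonpositive integral. Hence it vanishes almost everywhere, which gives (2.3). ∎

We call a pair of numbers $(u,\mu)$ satisfying (2.3) *complementary* for the bounds $b_-,b_+$.

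A *critical point* of (RD($p$)) is a solution $w=(y,u,\lambda)\in W$ of the first order system

$$
0\in F(w;p)+(0,N(u),0), \tag{2.4}
$$

where

$$
F(w;p)=\Big(E^*_{y,p}\lambda+\big(0,0,\alpha(y(T)-y_T)\big),\quad \gamma u-\lambda_2,\quad e(y;p)-Bu\Big).
$$

This is [7, (3.3)], with its thirteen components grouped into an adjoint, a control and a state row. By (H1) and (H2), $F:W\times P\to Z$ is a finite sum of bounded multilinear maps, so it is smooth. At a critical point,

$$
F(w;p)=(0,-\mu,0)\qquad\text{with}\qquad \mu=\lambda_2-\gamma u\in N(u).
$$

To describe second order terms, put $H_{\lambda,p}\,z=\big((k\cdot\lambda)Jz,\ 0,\ \alpha z(T)\big)\in R$. The form $\langle H_{\lambda,p}z,z'\rangle_T$ is symmetric. One half of the Hessian of the Lagrangian is

$$
\begin{aligned}
q_{\lambda,p}(z,v)&=\frac12\langle H_{\lambda,p}z,z\rangle_T+\frac\gamma2\|v\|^2\\
&=\frac12\int_\Omega\alpha z(T)\cdot z(T)+\frac\gamma2\|v\|^2+\int_Q(k\cdot\lambda)z_1z_2 .
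\end{aligned}
$$

At a critical point, the adjoint row and (2.1) give $\int_\Omega\alpha(y(T)-y_T)\cdot z(T)=-\langle E_{y,p}z,\lambda\rangle_0$. Expanding the squares in $f$, we obtain for all $(z,v)\in Y\times U$

$$
\begin{aligned}
&f(y+z,u+v;p)-f(y,u;p)+\int_Q(k\cdot\lambda)z_1z_2\\
&\qquad=q_{\lambda,p}(z,v)-(\mu,v)_U-\langle E_{y,p}z-Bv,\lambda\rangle_0 .
\end{aligned} \tag{2.5}
$$

## 3. Lipschitz Continuity of Solutions

Fix a critical point $w^0=(y^0,u^0,\lambda^0)$ for $p^0$, with multiplier $\mu^0$. The symbols $E,E^*,H,q$ without subscripts refer to this point, as do the coefficients unless another $p$ is specified. The derivative $F'=F_w(w^0;p^0)$ is

$$
F'(z,v,\eta)=(E^*\eta+Hz,\ \ \gamma v-\eta_2,\ \ Ez-Bv).
$$

Let $V=\{v\in U:v=0\text{ where }u_a=u_b\}$. The coercivity condition of [7] asks for some $\rho>0$ such that

$$
q(z,v)\ge\rho\,(\|z\|_Y^2+\|v\|_U^2)\qquad\text{whenever }v\in V\text{ and }Ez=Bv. \tag{AC}
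$$

One lemma handles both of the linear-quadratic problems that we need.

**Lemma 3.1 (Linear-quadratic problems).** *Assume (AC), and let $K\subset V$ be nonempty, closed and convex. For every $d=(d_A,d_U,d_S)\in Z$, the inclusion*

$$
d\in F'(z,v,\eta)+(0,N_K(v),0) \tag{3.1}
$$

*has exactly one solution in $W$, and this solution is a Lipschitz function of $d$. Its part $(z,v)$ is the unique solution of*

$$
\text{Minimize }\ q(z,v)-\langle d_A,z\rangle_T-(d_U,v)_U\quad\text{subject to }\ Ez=Bv+d_S,\ \ v\in K. \tag{3.2}
$$

We call $\eta$ the adjoint state of (3.2).

*Proof.* Put $G=E^{-1}B$. By Lemma 2.2, the state and adjoint rows of (3.1) are equivalent to

$$
z=Gv+E^{-1}d_S,\qquad \eta=(E^*)^{-1}(d_A-Hz). \tag{3.3}
$$

Define

$$
\begin{aligned}
a(v,v')&=\gamma(v,v')_U+\langle HGv,Gv'\rangle_T,\\
\ell_d(v')&=(d_U,v')_U+\langle d_A-HE^{-1}d_S,Gv'\rangle_T .
\end{aligned}
$$

Since $a(v,v)=2q(Gv,v)$, condition (AC) makes $a$ an equivalent inner product on $V$. Hence $\ell_d=a(v_d,\cdot)$ on $V$ for a unique $v_d\in V$, which is a bounded linear function of $d$.

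Substituting (3.3), the objective in (3.2) becomes $\frac12a(v-v_d,v-v_d)$ plus a constant. The control row of (3.1) says that $\nu=d_U-\gamma v+\eta_2$ belongs to $N_K(v)$. By (2.1),

$$
(\eta_2,v')_U=\langle EGv',\eta\rangle_0=\langle d_A-Hz,Gv'\rangle_T,
$$

so $(\nu,v')_U=a(v_d-v,v')$ for $v,v'\in V$. The control row thus becomes

$$
v\in K,\qquad a(v_d-v,\,v'-v)\le0\quad\text{for all }v'\in K.
$$

Both (3.1) and (3.2) therefore say that $v$ is the point of $K$ nearest to $v_d$ in the $a$-norm. By the projection theorem, this point exists, is unique, and depends nonexpansively on $v_d$. Formula (3.3) carries the Lipschitz estimate over to $z$ and $\eta$. ∎

For $\delta=(\delta_A,\delta_U,\delta_S)\in Z$, the perturbed linearization of (2.4) is

$$
\delta\in F(w^0;p^0)+F'(w-w^0)+(0,N(u),0). \tag{3.4}
$$

Up to a constant in the objective, the associated auxiliary problem of [7] is

$$
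\begin{aligned}
&\text{Minimize }\ f(y,u;p^0)+\int_Q(k\cdot\lambda^0)(y_1-y_1^0)(y_2-y_2^0)-\langle\delta_A,y\rangle_T-(\delta_U,u)_U\\
&\text{subject to }\ E(y-y^0)=B(u-u^0)+\delta_S,\quad u\in U_{\rm ad}.
\end{aligned} \tag{AQP($\delta$)}
$$

**Theorem 3.2 (Lipschitz stability of the linearized problem).** *Assume (AC). For every $\delta\in Z$, inclusion (3.4) has exactly one solution $S(\delta)\in W$. It consists of the unique minimizer of (AQP($\delta$)) and its adjoint state. Moreover, $S(0)=w^0$, and there is $L>0$ with*

$$
\|S(\delta)-S(\delta')\|_W\le L\,\|\delta-\delta'\|_Z\qquad\text{for all }\delta,\delta'\in Z.
$$

*Proof.* Take $(z,v,\eta)=w-w^0$, $K=U_{\rm ad}-u^0\subset V$ and $d=\delta+(0,\mu^0,0)$. Then (3.4) is (3.1). On the feasible set, $Ez-Bv=\delta_S$ is fixed, so (2.5) shows that the objectives of (AQP($\delta$)) and (3.2) differ by a constant. Apply Lemma 3.1, and note that $w^0$ solves (3.4) for $\delta=0$. ∎

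The next two theorems concern the nonlinear problem and are not needed for Theorem 4.1.

**Theorem 3.3 (Lipschitz stability of critical points).** *Assume (AC). There are $\varepsilon,\theta>0$ such that, for $\|p-p^0\|<\varepsilon$, problem (RD($p$)) has exactly one critical point $\Psi(p)$ with $\|\Psi(p)-w^0\|_W\le\theta$. The map $\Psi$ is Lipschitz continuous into $W$, and $\Psi(p^0)=w^0$.*

*Proof.* Put $g(w,p)=F(w^0;p^0)+F'(w-w^0)-F(w;p)$. By Theorem 3.2, system (2.4) is equivalent to

$$
w=S(g(w,p)). \tag{3.5}
$$

The map $g$ is smooth, and both $g$ and $g_w$ vanish at $(w^0,p^0)$. Choose $\theta,M>0$ such that $\|g_w\|\le1/(2L)$ and $\|g_p\|\le M$ whenever $\|w-w^0\|\le\theta$ and $\|p-p^0\|\le\theta$. On this set,

$$
\|S(g(w,p))-S(g(w',p'))\|\le\tfrac12\|w-w'\|+LM\|p-p'\|.
$$

Take $\varepsilon\le\min\{\theta,\theta/(2LM)\}$, small enough that $D_1,D_2$ stay positive. For $\|p-p^0\|<\varepsilon$, the map $S(g(\cdot,p))$ is then a contraction of the closed $\theta$-ball about $w^0$ into itself. Let $\Psi(p)$ be its fixed point. The same estimate gives $\|\Psi(p)-\Psi(p')\|\le2LM\|p-p'\|$. ∎

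**Theorem 3.4 (Persistence of coercivity and local optimality).** *Assume (AC), and write $\Psi(p)=(y,u,\lambda)$. If $\varepsilon$ is small enough and $\|p-p^0\|<\varepsilon$, then (AC) holds at $(\Psi(p),p)$ with constant $\rho/2$. Moreover,*

$$
f(y+z,u+v;p)\ge f(y,u;p)+\frac\rho2\,(\|z\|_Y^2+\|v\|_U^2)
$$

*for every feasible pair $(y+z,u+v)$ of (RD($p$)) with $\|z\|_Y<\varepsilon$.*

*Proof.* For $\tilde y\in Y$, substitute $z=E_{\tilde y,p}^{-1}Bv$ in

$$
q_{\lambda,p}(z,v)-\frac\rho2\,(\|z\|^2+\|v\|^2). \tag{3.6}
$$

The result is a bounded quadratic form in $v\in V$, which depends continuously in norm on $(\tilde y,\lambda,p)$. At $(y^0,\lambda^0,p^0)$ it is at least $\frac\rho2\|v\|^2$, so it is nonnegative for all nearby triples. The choice $\tilde y=y$ proves the first claim.

For a feasible pair $(y+z,u+v)$, we have $v\in V$ and $(\mu,v)_U\le0$. Subtracting the two state equations gives

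$$
Bv=E_{y,p}\,z+(k\,z_1z_2,0,0)=E_{y+z/2,\,p}\,z.
$$

The first equality and (2.5) yield

$$
f(y+z,u+v;p)-f(y,u;p)=q_{\lambda,p}(z,v)-(\mu,v)_U\ge q_{\lambda,p}(z,v).
$$

The second equality lets us use the nonnegativity of (3.6) with $\tilde y=y+z/2$, provided $\varepsilon$ is small. ∎

## 4. Directional Differentiability of Solutions

The critical cone is

$$
\hat U_{\rm ad}=\{v\in U:\ v\ge0\text{ where }u^0=u_a,\quad v\le0\text{ where }u^0=u_b,\quad v=0\text{ where }\mu^0\ne0\}.
$$

This is the cone described in words in [7, Section 4]. The formulas displayed there contain misprints in the sign of the multiplier and in the upper active set.

The cone $\hat U_{\rm ad}$ is a box contained in $V$. Its upper bound is $0$ where $u^0=u_b$ or $\mu^0\ne0$, and $+\infty$ elsewhere. Its lower bound is $0$ where $u^0=u_a$ or $\mu^0\neq0$, and $-\infty$ elsewhere.

**Theorem 4.1 (Directional differentiability of the linearized problem).** *Assume (AC), and let $\hat\delta\in Z$. The problem*

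$$
\begin{aligned}
&\text{Minimize }\ q(z,v)-\langle\hat\delta_A,z\rangle_T-(\hat\delta_U,v)_U\\
&\text{subject to }\ Ez=Bv+\hat\delta_S,\quad v\in\hat U_{\rm ad}
\end{aligned} \tag{DQP($\hat\delta$)}
$$

*has a unique solution $(z,v)$, with a unique adjoint state $\eta$. The triple $\hat w=(z,v,\eta)$ is the directional derivative $DS(0;\hat\delta)$, that is,*

$$
\lim_{\tau\searrow0}\frac{S(\tau\hat\delta)-S(0)}{\tau}=\hat w\qquad\text{in the norm of }W.
$$

*Proof.* Lemma 3.1 with $K=\hat U_{\rm ad}$ provides $\hat w$ and a multiplier $\nu\in N_{\hat U_{\rm ad}}(v)$ such that

$$
\hat\delta=F'\hat w+(0,\nu,0).
$$

Let $\chi_\tau$ be the indicator function of the measurable set on which $(u^0+\tau v,\ \mu^0+\tau\nu)$ is complementary for $u_a,u_b$. At almost every point of $Q$, we have $\chi_\tau=1$ for all $\tau>0$ below a threshold depending on the point. To see this, apply Lemma 2.3 to $(u^0,\mu^0)$ and to $(v,\nu)$.

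- If $\mu^0\ne0$, then $v=0$, and $\mu^0+\tau\nu$ has the sign of $\mu^0$ for small $\tau$.
- If $\mu^0=0$, the sign conditions on $v$ give $u_a\le u^0+\tau v\le u_b$ for small $\tau$. If also $\nu>0$, then $v$ equals its upper bound, which must be finite. Hence $v=0$ and $u^0=u_b$. Likewise, $\nu<0$ forces $v=0$ and $u^0=u_a$.

By dominated convergence, $\chi_\tau v\to v$ and $\chi_\tau\nu\to\nu$ in $U$. Consequently,

$$
\hat w_\tau:=(z,\chi_\tau v,\eta)\to\hat w\ \text{ in }W,\qquad
\hat\delta_\tau:=F'\hat w_\tau+(0,\chi_\tau\nu,0)\to\hat\delta\ \text{ in }Z.
$$

The pair $(u^0+\tau\chi_\tau v,\ \mu^0+\tau\chi_\tau\nu)$ is complementary almost everywhere, because it equals $(u^0,\mu^0)$ where $\chi_\tau=0$. Since $F(w^0;p^0)=(0,-\mu^0,0)$, we also have

$$
\tau\hat\delta_\tau=F(w^0;p^0)+F'(\tau\hat w_\tau)+(0,\ \mu^0+\tau\chi_\tau\nu,\ 0).
$$

By Lemma 2.3 and the uniqueness in Theorem 3.2, these two facts give the exact identity

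$$
S(\tau\hat\delta_\tau)=w^0+\tau\hat w_\tau.
$$

The Lipschitz continuity of $S$ now yields

$$
\Big\|\frac{S(\tau\hat\delta)-w^0}{\tau}-\hat w\Big\|_W\le L\,\|\hat\delta-\hat\delta_\tau\|_Z+\|\hat w_\tau-\hat w\|_W\longrightarrow0. \tag{4.1}
$$

∎

**Theorem 4.2 (Directional differentiability of local solutions).** *Assume (AC). The map $\Psi$ is directionally differentiable at $p^0$ in the norm of $W$. For each $\bar p\in P$, the derivative $D\Psi(p^0;\bar p)$ consists of the solution and adjoint state of (DQP($\hat\delta$)) with*

$$
\hat\delta=-F_p(w^0;p^0)\,\bar p.
$$

*Proof.* Put $p_\tau=p^0+\tau\bar p$. Theorem 3.3 gives $\Psi(p_\tau)-w^0=O(\tau)$. At $(w^0,p^0)$ we have $g=0$, $g_w=0$ and $g_p=-F_p$, so $g(\Psi(p_\tau),p_\tau)=\tau\hat\delta+o(\tau)$. By (3.5) and Theorems 3.2 and 4.1,

$$
\Psi(p_\tau)=S(\tau\hat\delta+o(\tau))=S(\tau\hat\delta)+o(\tau)=w^0+\tau\hat w+o(\tau).
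$$

∎

The conditions on the $p$-dependence of $F$ listed in [7, Theorems 3.3 and 4.2] do not appear above because they hold automatically: $F$ is smooth on $W\times P$.

**Remark 4.3 (The remainder).** Let $Q_\tau=\{\chi_\tau=0\}$ be the set on which the first order prediction violates complementarity. For every $\tau>0$, estimate (4.1) gives

$$
\|S(\tau\hat\delta)-w^0-\tau\hat w\|_W\le c\,\tau\,\big(\|v\|_{L^2(Q_\tau)}+\|\nu\|_{L^2(Q_\tau)}\big),
$$

with $c$ independent of $\tau$ and $\hat\delta$.

## 5. Conclusion

Under (AC), the linearized control problem and its derivative problem are nearest point problems for the same inner product. This gives existence, uniqueness and Lipschitz stability for both. At almost every point, the first order prediction of control and multiplier is complementary for small steps. Cutting it off elsewhere changes the data by only $o(\tau)$, and directional differentiability follows. The fixed point equation (3.5) carries stability and differentiability over to the reaction-diffusion problem, and the exact expansion (2.5) shows that its critical points near $w^0$ are strict local minimizers for $p$ near $p^0$.
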